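# A Short Stability Proof for Proximal Learning Over Jointly Sparse Multitask Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jin, Chen, Richard and Chen stated conditions for the mean and mean-square stability of proximal multitask diffusion LMS with (reweighted) $\ell_{\infty,1}$ regularization. This note proves both theorems by applying the triangle inequality to the error at a single node, once for the norm of the mean and once for the root-mean-square norm. Each application gives a scalar recursion. The argument needs no Kronecker products, cross-term estimates or small step-size approximations, and neither theorem relies on the other. The original bias constants are recovered, the bounds hold at every iteration, and the step-size range for mean-square stability becomes explicit. An example shows that the limit in the original bias bound has to be read as a limit superior.

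**Index Terms**

Diffusion strategy, joint sparsity, proximal algorithm, mean stability, mean-square stability, Minkowski inequality.

## I. Introduction

Sparsity-promoting diffusion strategies add a nonlinear correction to the LMS update of each node. The statistics of this correction are hard to evaluate, but its magnitude is usually bounded, and several stability analyses start from that observation. In [1], the authors treat single-task networks with bounded subgradients. In [2], the authors consider multitask networks and write the proximal step as the identity minus a bounded vector. In [3], a bounded-input bounded-output argument gives the mean stability of an event-based strategy.

In [4], Jin, Chen, Richard and Chen introduce the algorithm studied here and analyze it along the lines of [1], [2]. Their Theorem 1, on mean stability and bias, is obtained by expanding a network recursion into a matrix series and dominating its entries. Their Theorem 2, on mean-square stability, is obtained by expanding a weighted square, vectorizing it, making three approximations, and controlling a cross term through Theorem 1. That last step uses an inequality which fails for dependent variables (see Remark 2).

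The closest later work known to us is [5], where the authors derive node-wise mean-square recursions for general strongly convex costs. They measure the error from the regularized optimum, and assume convex regularizers whose strength vanishes with the step-size. Their theorem therefore does not include those of [4].

The tools used below are all standard. The bounded correction comes from [2], [4]. Fourth-moment conditions for the contraction of LMS are well known [6], [7]. The triangle inequality in $L^2$ is a familiar way to handle inexact gradient steps, for instance in [8]. Our contribution is to combine them as follows:

- Both theorems of [4] are reduced to one scalar inequality. For the mean, this shortens the known bounded-input argument. For the mean square, it replaces the whole weighted-variance calculation.
- The mean-square theorem is proved for the actual iterates, without approximation.
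- The norm of the bias is shown not to converge in general, which determines how the bias bound must be stated.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. The block maximum norm $\|\cdot\|_{b,\infty}$ of a vector is the largest Euclidean norm of its blocks, and the same symbol is used for the induced matrix norm. For a random vector, $\|\boldsymbol u\|_{\rm rms}\triangleq(\mathbb E\{\|\boldsymbol u\|^2\})^{1/2}$. Entry $m$ of $\boldsymbol u$ is $[\boldsymbol u]_m$, and $(u)_+\triangleq\max\{u,0\}$. The relation $\boldsymbol X\succ0$ means that $\boldsymbol X$ is positive definite.

## II. Problem Formulation

Node $k\in\{1,\dots,N\}$ estimates $\boldsymbol w_k^\star\in\mathbb R^L$ from the observations

$$d_{k,n}=\boldsymbol x_{k,n}^\top\boldsymbol w_k^\star+z_{k,n},\qquad n\ge0.\tag{1}$$

The vectors $\boldsymbol w_k^\star$ share a sparse support in [4], although stability does not depend on this. We work under the usual independence model, as [4] does.

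**A1** (*Independent data*): The regressors and noise samples are mutually independent over nodes and time, and have zero mean. At node $k$, the regressors are identically distributed with covariance $\boldsymbol R_k\succ0$.

The initial estimates $\boldsymbol w_{k,0}$ are arbitrary. If random, they are independent of the data, with finite first moments in Theorem 1 and finite second moments in Theorem 2.

Let $\tilde{\boldsymbol w}_{k,n}\triangleq\boldsymbol w_{k,n}-\boldsymbol w_k^\star$, and stack these errors into $\tilde{\boldsymbol w}_n$. The network is *stable in the mean* if the sequence $\mathbb E\{\tilde{\boldsymbol w}_n\}$ is bounded. It is *mean-square stable* if $\mathbb E\{\tilde{\boldsymbol w}_n^\top\boldsymbol\Sigma\tilde{\boldsymbol w}_n\}$ is bounded for each positive semidefinite $\boldsymbol\Sigma$.

## III. Proximal Multitask Diffusion LMS

Given a step-size $\mu_k>0$ and a regularization strength $\lambda_k\ge0$, node $k$ performs an LMS update followed by a proximal correction:

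$$\begin{aligned}\boldsymbol\psi_{k,n+1}&=\boldsymbol w_{k,n}+\mu_k\boldsymbol x_{k,n}\big(d_{k,n}-\boldsymbol x_{k,n}^\top\boldsymbol w_{k,n}\big),\\ \boldsymbol w_{k,n+1}&=\boldsymbol\psi_{k,n+1}-\boldsymbol\gamma_{k,n+1}.\end{aligned}\tag{2}$$

To describe entry $m$ of the correction, put $v=[\boldsymbol\psi_{k,n+1}]_m$. Let $a$ be the maximum of $|[\boldsymbol\psi_{\ell,n+1}]_m|$ over the neighbors $\ell\ne k$, reset to zero if it does not exceed a threshold $\tau>0$. Then

$$[\boldsymbol\gamma_{k,n+1}]_m=\operatorname{sgn}(v)\min\{t,(|v|-a)_+\},\tag{3}$$

where $t=\mu_k\lambda_k$ for the $\ell_{\infty,1}$-norm, and $t=\mu_k\lambda_k/(\varepsilon+|[\boldsymbol w_{k,n}]_m|)$ for its reweighted form with parameter $\varepsilon>0$.

The new entry thus equals $v$ if $|v|\le a$, equals $a\operatorname{sgn}(v)$ if $a\le|v|\le a+t$, and equals $v-t\operatorname{sgn}(v)$ otherwise. These are Algorithms 2 and 3 of [4]: the case $a=0$ gives [4, (33), (49)], and the case $a>0$ gives [4, (36), (53)].

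Set $c=1$ for the $\ell_{\infty,1}$-norm and $c=1/\varepsilon$ for the reweighted form. The minimum in (3) is at most $t\le c\mu_k\lambda_k$. Hence, for every realization,

$$\|\boldsymbol\gamma_{k,n+1}\|\le\delta_k\triangleq c\sqrt L\,\mu_k\lambda_k.\tag{4}$$

No other property of the correction will be needed. Appendix A checks (4) for the exact proximal operators in Algorithm 1 of [4], so both theorems also cover that version.

## IV. Stability Analyses

With $\boldsymbol B_{k,n}\triangleq\boldsymbol I-\mu_k\boldsymbol x_{k,n}\boldsymbol x_{k,n}^\top$, equations (1) and (2) give

$$\tilde{\boldsymbol w}_{k,n+1}=\boldsymbol B_{k,n}\tilde{\boldsymbol w}_{k,n}+\mu_k\boldsymbol x_{k,n}z_{k,n}-\boldsymbol\gamma_{k,n+1}.\tag{5}$$

The error $\tilde{\boldsymbol w}_{k,n}$ depends only on the initial estimates and the data before time $n$. By A1, the variables $\tilde{\boldsymbol w}_{k,n}$, $\boldsymbol x_{k,n}$ and $z_{k,n}$ are therefore independent.

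Both proofs end with the following fact, valid for $0\le q<1$ and $b\ge0$:

$$r_{n+1}\le q\,r_n+b\ \text{ for all }n\quad\Longrightarrow\quad r_n\le q^nr_0+\frac b{1-q}.\tag{6}$$

To see it, rewrite the hypothesis as $r_{n+1}-\frac b{1-q}\le q\big(r_n-\frac b{1-q}\big)$ and iterate.

### A. Mean behavior analysis

Let $\rho_k\triangleq\|\boldsymbol I-\mu_k\boldsymbol R_k\|$ and $\boldsymbol B\triangleq\operatorname{diag}\{\boldsymbol I-\mu_k\boldsymbol R_k\}_{k=1}^N$. By independence, the first term on the right of (5) has mean $(\boldsymbol I-\mu_k\boldsymbol R_k)\mathbb E\{\tilde{\boldsymbol w}_{k,n}\}$ and the second has mean zero. The triangle inequality and (4) yield

$$\|\mathbb E\{\tilde{\boldsymbol w}_{k,n+1}\}\|\le\rho_k\|\mathbb E\{\tilde{\boldsymbol w}_{k,n}\}\|+\delta_k.\tag{7}$$

**Theorem 1.** *(Mean stability)* Under (1) and A1, let

$$0<\mu_k<\frac2{\lambda_{\max}\{\boldsymbol R_k\}},\qquad k=1,\dots,N.\tag{8}$$

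Then $\rho_k<1$ and, for every initialization, node and time,

$$\|\mathbb E\{\tilde{\boldsymbol w}_{k,n}\}\|\le\rho_k^n\|\mathbb E\{\tilde{\boldsymbol w}_{k,0}\}\|+\frac{\delta_k}{1-\rho_k}.\tag{9}$$

In particular, the network is stable in the mean, and

$$\limsup_{n\to\infty}\|\mathbb E\{\tilde{\boldsymbol w}_n\}\|_{b,\infty}\le\max_k\frac{\delta_k}{1-\rho_k}\le\frac{c\sqrt L\,\max_k\{\mu_k\lambda_k\}}{1-\|\boldsymbol B\|_{b,\infty}}.\tag{10}$$

*Proof:* Condition (8) makes $\rho_k<1$, so (6) applies to (7). Appendix B gives the routine checks. ■

*Remark 1:* For $c=1$ and $c=1/\varepsilon$, the last expression in (10) is the bound in [4, (86)] and [4, (87)], respectively. Those bounds are written with an ordinary limit, and (10) gives them whenever the limit exists. Section V shows that it need not exist.

### B. Mean-square behavior analysis

We now need the moments that are implicit in [4, (89), (92)].

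**A2** (*Finite moments*): $\mathbb E\{\|\boldsymbol x_{k,n}\|^4\}<\infty$ and $\mathbb E\{z_{k,n}^2\}=\sigma_{z,k}^2<\infty$.

Define $\boldsymbol S_k\triangleq\mathbb E\{\|\boldsymbol x_{k,n}\|^2\boldsymbol x_{k,n}\boldsymbol x_{k,n}^\top\}$ and

$$\boldsymbol Q_k\triangleq\mathbb E\{\boldsymbol B_{k,n}^2\}=\boldsymbol I-\mu_k(2\boldsymbol R_k-\mu_k\boldsymbol S_k),\qquad q_k\triangleq\|\boldsymbol Q_k\|^{1/2}.\tag{11}$$

By independence, the noise term in (5) has rms norm $s_k\triangleq\mu_k\sigma_{z,k}\sqrt{\operatorname{tr}\boldsymbol R_k}$, and

$$\|\boldsymbol B_{k,n}\tilde{\boldsymbol w}_{k,n}\|_{\rm rms}^2=\mathbb E\{\tilde{\boldsymbol w}_{k,n}^\top\boldsymbol Q_k\tilde{\boldsymbol w}_{k,n}\}\le q_k^2\|\tilde{\boldsymbol w}_{k,n}\|_{\rm rms}^2.\tag{12}$$

The triangle inequality for the rms norm (Minkowski's inequality) holds whatever the dependence between the summands. Applied to (5), it gives

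$$\|\tilde{\boldsymbol w}_{k,n+1}\|_{\rm rms}\le q_k\|\tilde{\boldsymbol w}_{k,n}\|_{\rm rms}+s_k+\delta_k.\tag{13}$$

**Theorem 2.** *(Mean-square stability)* Under (1), A1 and A2, the network is mean-square stable for all sufficiently small step-sizes. Specifically, let

$$0<\mu_k<\frac2{\lambda_{\max}\{\boldsymbol R_k^{-1/2}\boldsymbol S_k\boldsymbol R_k^{-1/2}\}},\qquad k=1,\dots,N.\tag{14}$$

Then $q_k<1$ and, for every initialization, node and time,

$$\|\tilde{\boldsymbol w}_{k,n}\|_{\rm rms}\le q_k^n\|\tilde{\boldsymbol w}_{k,0}\|_{\rm rms}+\frac{s_k+\delta_k}{1-q_k}.\tag{15}$$

*Proof:* Condition (14) makes $q_k<1$, so (6) applies to (13). Appendix C gives the routine checks. ■

*Remark 2:* Squaring (5) creates a cross term between the error and the correction. In [4, (123)], a term $|\mathbb E\{\tilde{\boldsymbol w}_n^\top\boldsymbol u\}|$ with $\boldsymbol u$ bounded is estimated by a constant times $\|\mathbb E\{\tilde{\boldsymbol w}_n\}\|_1$. Boundedness does not justify this. If both variables equal the same symmetric random sign, the first quantity is one and the second is zero. No cross term arises in (13).

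*Remark 3:* Theorem 2 loses none of the scope of [4, Theorem 2].

- *Assumption A2 is necessary.* Suppose that the error at time one is square integrable for every initialization. Taking $\tilde{\boldsymbol w}_{k,0}=\boldsymbol0$ in (5) forces a finite noise variance. Taking each basis vector $\boldsymbol e_m$ then forces $\mathbb E\{\|\boldsymbol x_{k,0}\|^4\}=\sum_m\mathbb E\{\|\boldsymbol x_{k,0}\boldsymbol x_{k,0}^\top\boldsymbol e_m\|^2\}$ to be finite.
- *Condition (14) quantifies the smallness required in [4].* If one grants the approximation [4, (91)], then $\boldsymbol Q_k$ is replaced by $(\boldsymbol I-\mu_k\boldsymbol R_k)^2$ and $q_k$ by $\rho_k$. The same proof then gives the whole range (8).
- *The constant in (14) cannot be increased in general.* For Gaussian regressors with $\boldsymbol R_k=\sigma_x^2\boldsymbol I$, we have $\boldsymbol S_k=(L+2)\sigma_x^4\boldsymbol I$, and (12) is an equality. Hence $r_n=\|\tilde{\boldsymbol w}_{k,n}\|_{\rm rms}$ satisfies $r_{n+1}\ge q_kr_n-s_k-\delta_k$. Above the threshold in (14), $q_k>1$, and $r_n$ diverges whenever $r_0>(s_k+\delta_k)/(q_k-1)$.

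## V. An Example With Oscillating Bias

This section is not used in the proofs. It shows that the limit superior in (10) cannot be replaced by a limit, even for small step-sizes.

Take two neighboring nodes running (2)–(3) with the $\ell_{\infty,1}$-norm. Let $L=1$ and $w_1^\star=w_2^\star=1$, let the regressors be symmetric random signs, and suppose first that there is no noise. Fix a common step-size $\mu\in(0,1)$, put $\beta=1-\mu$, and choose the parameters so that

$$0<\beta\lambda_1<\lambda_2<\lambda_1<1,\qquad\theta_k\triangleq\frac{\lambda_k}{2-\mu},\qquad1-\beta\theta_2<\tau<1-\beta^2\theta_1.$$

The LMS update multiplies each error by $\beta$, and $\mu\lambda_k=(1-\beta^2)\theta_k$.

Suppose that node $k$ has error $-\theta_k$ and the other node $\ell$ has error $-\beta\theta_\ell$. Their intermediate estimates satisfy

$$0<\psi_k=1-\beta\theta_k<\tau<\psi_\ell=1-\beta^2\theta_\ell.$$

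Node $k$ uses $a=\psi_\ell$ and makes no correction, so its new error is $-\beta\theta_k$. Node $\ell$ uses $a=0$ and moves to $\psi_\ell-\mu\lambda_\ell=1-\theta_\ell>0$, so its new error is $-\theta_\ell$. The nodes have exchanged roles. Started in this way, the network error alternates between $-(\theta_1,\beta\theta_2)$ and $-(\beta\theta_1,\theta_2)$. Its block maximum norm alternates between the distinct values $\theta_1$ and $\theta_2$.

The same means occur with zero-mean noise bounded by a small $\eta>0$. As long as the same branches of (3) are selected, the deviation from this orbit obeys $u_{k,n+1}=\beta u_{k,n}+\mu x_{k,n}z_{k,n}$ with $u_{k,0}=0$. The solution of this recursion has zero mean and satisfies $|u_{k,n}|\le\eta$. The inequalities selecting the branches are strict, so by induction they persist at all times if $\eta$ is small enough.

## VI. Conclusion

The proximal step moves each estimate by a bounded amount, whatever the neighboring nodes do. Stability can therefore be established one node at a time. Two uses of the triangle inequality give the mean and mean-square theorems of [4], with the original bias constants and without approximations.

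## Appendix A: Derivation of (4) for the Exact Operators

In Algorithm 1 of [4], each new entry $p$ minimizes $\mu_k\lambda_kh(u)+\frac12(u-v)^2$, with ties resolved measurably. Here $h(u)$ is $\max\{|u|,a\}$ or $\log(1+\max\{|u|,a\}/\varepsilon)$, for some $a\ge0$ determined by the neighbors. In both cases $h$ is $c$-Lipschitz. Comparing $p$ with $p+\alpha(v-p)$ for $0<\alpha<1$ gives

$$\Big(\alpha-\frac{\alpha^2}2\Big)|v-p|^2\le c\mu_k\lambda_k\,\alpha|v-p|.$$

Dividing by $\alpha$ and letting $\alpha\to0$ yields $|v-p|\le c\mu_k\lambda_k$, and hence (4). Convexity of $h$ is not required.

## Appendix B: Proof of Theorem 1

The expectations in (7) exist by induction, since each term of (5) is bounded or is a product of independent integrable factors. Under (8), the eigenvalues of the symmetric matrix $\boldsymbol I-\mu_k\boldsymbol R_k$ lie in $(-1,1)$. Thus $\rho_k<1$, and (6) and (7) give (9). Maximizing over $k$ and letting $n\to\infty$ gives the first inequality of (10).

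The second follows from $\|\boldsymbol B\|_{b,\infty}=\max_k\rho_k$. This identity holds because $\boldsymbol B$ acts on each block separately, and the maximum is attained on a vector with a single nonzero block.

## Appendix C: Proof of Theorem 2

Condition (14) is equivalent to $2\boldsymbol R_k-\mu_k\boldsymbol S_k\succ0$. By (11), the positive semidefinite matrix $\boldsymbol Q_k$ then has all its eigenvalues below one. Thus $q_k<1$, and (6) and (13) give (15). Mean-square stability follows from

$$\mathbb E\{\tilde{\boldsymbol w}_n^\top\boldsymbol\Sigma\tilde{\boldsymbol w}_n\}\le\|\boldsymbol\Sigma\|\sum_{k=1}^N\|\tilde{\boldsymbol w}_{k,n}\|_{\rm rms}^2.$$

## References

[1] P. Di Lorenzo and A. H. Sayed, "Sparse distributed learning based on diffusion adaptation," *IEEE Trans. Signal Process.*, vol. 61, no. 6, pp. 1419–1433, 2013.

[2] R. Nassif, C. Richard, A. Ferrari, and A. H. Sayed, "Proximal multitask learning over networks with sparsity-inducing coregularization," *IEEE Trans. Signal Process.*, vol. 64, no. 23, pp. 6329–6344, 2016.

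[3] Y. Wang, W. P. Tay, and W. Hu, "An event-based diffusion LMS strategy," arXiv:1803.00368, 2018.

[4] D. Jin, J. Chen, C. Richard, and J. Chen, "Online proximal learning over jointly sparse multitask networks with $\ell_{\infty,1}$ regularization," *IEEE Trans. Signal Process.*, vol. 68, 2020.

[5] Y. Zgheib, L. Calatroni, M. Antonini, and R. Nassif, "A non-smooth regularization framework for learning over multitask graphs," arXiv:2509.17728, 2025.

[6] A. H. Sayed, *Adaptive Filters*, John Wiley & Sons, 2008.

[7] F. Bach and E. Moulines, "Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$," in *Adv. Neural Inf. Process. Syst.*, 2013.

[8] A. S. Dalalyan and A. G. Karagulyan, "User-friendly guarantees for the Langevin Monte Carlo with inaccurate gradient," arXiv:1710.00095, 2017.
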